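\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[margin=24mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\title[Convolutional belief networks and planar Markov fields]
{Convolutional belief networks are exact for positive finitely dependent
Markov fields in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a stationary, strictly positive Markov random field on \(\Z^2\)
with \(n\) bits per site is the exact visible law of a convolutional sigmoid
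belief network if and only if it is finitely dependent. The network has finite
depth, finite weights, \(n+7\) channels and \(3\times3\) filters. In particular,
every such finitely dependent field is a block factor of an i.i.d.\ field;
without positivity this is false. In every dimension, we identify the visible
laws of convolutional networks with the positive block factors, and show that
\(n+7\) channels reproduce all of them exactly.
\end{abstract}

\maketitle

\section{Main results}\label{intro}
Distances in \(\Z^d\) are measured in the maximum norm \(|\cdot|\).
A \emph{convolutional sigmoid belief network} is a finite sequence of random fields
\[
V_k:\Z^d\to\{-1,1\}^{c_k},\qquad k=0,\ldots,N.
\]
The \(c_k\) coordinates of a layer are its \emph{channels}, and \(\max_kc_k\) is
the \emph{width}. Put \(\sigma(t)=1/(1+e^{-t})\). The bits of \(V_N\) are
independent, and those in channel \(j\) equal \(1\) with probability
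\(\sigma(b_N(j))\). Given the layers above it, \(V_k\) has independent bits, with
\[
\PP\bigl(V_k(v,j)=1\mid V_{k+1},\ldots,V_N\bigr)=\sigma\bigl(U_k(v,j)\bigr),
\qquad
U_k(v)=b_k+\sum_{|u|\le m}W_{k,u}V_{k+1}(v+u).
\]
The real vectors \(b_k\) and matrices \(W_{k,u}\) do not depend on \(v\), and
\(m\) is the \emph{filter radius}. There is no pooling and no stride. A field is
\emph{exactly representable} if it has the law of \(V_0\) for some such network.
\smallskip

With a single site in place of \(\Z^d\), this is an ordinary sigmoid belief
network. Sutskever and Hinton \cite{SH} showed that narrow networks of that kind
approximate every distribution. Smirnov \cite{Smirnov} showed, by a fixed-point
argument in the probability simplex, that they represent every strictly positive
distribution exactly. We consider the same question when the weights are shared
over a lattice. Finitely many parameters must now match infinitely many
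probabilities, and the units make errors at a positive density of sites, however
large the weights are.
\smallskip

Let \(X\) be a stationary field with values in a finite set. It is
\emph{strictly positive} if every finite pattern has positive probability.
It is \emph{finitely dependent} if, for some \(r\), its restrictions to any two
sets at distance greater than \(r\) are independent. It is \emph{Markov} if, for
some \(r\), the conditional law on any finite set, given the rest of the field,
depends only on the sites within distance \(r\) of that set. Strictly positive
Markov fields are the Gibbs fields of finite-range interactions without hard
constraints.

An exactly representable field is stationary, strictly positive and finitely
dependent. For planar Markov fields there is no other obstruction.

\begin{theorem}\label{main}
A stationary, strictly positive Markov field on \(\Z^2\) with values in
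\(\{-1,1\}^n\) is exactly representable if and only if it is finitely dependent.
In that case, width \(n+7\) and filter radius \(1\) suffice.
\end{theorem}

The bound on the width comes from a result that holds in every dimension.
A field is a \emph{block factor} if it has the law of
\(v\mapsto f\bigl((\xi_{v+u})_{|u|\le m}\bigr)\), where \(\xi\) is an i.i.d.\
field; we require \(\xi\) to take finitely many values. We call \(X\) a
\emph{positive block factor} if, given such a field \(\xi\), the \(X_v\) are
independent and
\begin{equation}\label{pbf}
\PP(X_v=x\mid\xi)=g\bigl((\xi_{v+u})_{|u|\le m},\,x\bigr)
\end{equation}
for a stochastic matrix \(g\) with strictly positive entries.

\begin{theorem}\label{narrow}
Let \(d\ge1\). A field on \(\Z^d\) with values in \(\{-1,1\}^n\) is exactly
representable if and only if it is a positive block factor. In that case, width
\(n+7\) and filter radius \(1\) suffice.
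\end{theorem}

Thus the visible law of any convolutional network, however wide, is also the
visible law of a narrow one. In the plane, Theorem~\ref{main} describes these
laws without reference to a sampling procedure.

\begin{corollary}
A field on \(\Z^2\) with values in \(\{-1,1\}^n\) is exactly representable if and
only if it has the law of the first \(n\) channels of a stationary, strictly
positive, finitely dependent Markov field with finitely many binary channels.
\end{corollary}

\begin{proof}
The layers of a network, taken together, form such a Markov field. Conversely,
represent the Markov field by Theorem~\ref{main} and delete the extra visible
channels.
\end{proof}

Whether finitely dependent processes are block factors is a question that goes
back to Ibragimov and Linnik; see \cite{HL} for its history.
Theorem~\ref{main} gives a positive answer for strictly positive Markov fields
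on \(\Z^2\). Positivity is needed even for this conclusion. Fix a perfect
matching of the square lattice and add to it, modulo \(2\), the boundary of a
uniformly random set of faces. The result is finitely dependent. It is uniformly
distributed over the subgraphs in which all degrees are odd, so it is stationary
and Markov. A local rule producing it from i.i.d.\ variables could be run on a
large torus of odd side. It would give a graph with an odd number of vertices,
all of odd degree, which is impossible.
\smallskip

To prove Theorem~\ref{main}, we sample the field on a grid of long corridors and
then fill the bounded faces. Each corridor is cut by a hidden variable, using a
formula that is justified only when the corridor lies on no cycle. We use the
formula on the whole grid anyway. The resulting field has the correct one-site
conditional laws, and positivity and finite dependence then force its law to be
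correct along the middle of the corridors. The argument gives no useful bound on
the depth, and we do not know whether Theorem~\ref{main} holds for \(d\ge3\).
\smallskip

In \S\,\ref{markers}, we show how a small amount of noise can be used to break
translation symmetry. Theorem~\ref{narrow} is proved in \S\,\ref{proofnarrow}.
We cut corridors in \S\,\ref{cutting} and prove Theorem~\ref{main} in
\S\,\ref{proofmain}.
\smallskip

Sigmoid belief networks were introduced by Neal \cite{Neal}. Convolutional deep
belief networks, in a version with pooling and undirected connections, appear in
\cite{Lee}. Approximation by narrow networks on a finite set of units is studied
in \cite{SH,LB,MA,MM}, and Stier \cite{Stier} trades width for depth in
deterministic convolutional networks with real-valued channels. Burton, Goulet
and Meester \cite{BGM} found a \(1\)-dependent hidden Markov process that is not
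a block factor, and Holroyd and Liggett \cite{HL} found finitely dependent
colorings with the same property. Spinka \cite{Spinka} proved that stationary
finitely dependent fields on \(\Z^d\) are finitary factors of i.i.d.\ fields,
where the window is random and may be unbounded. For positive finitely dependent
Markov chains on \(\Z\), a bounded window can be deduced from a theorem of Kim
and Roush on strong shift equivalence of matrices with one nonzero eigenvalue;
see \cite{BKR}. That deduction needs a finite transition matrix, and we know of
no earlier result of this kind in the plane.

\section{Markers}\label{markers}
Write \(E^{+k}\) for the set of sites within distance \(k\) of \(E\). A function
is \emph{local} if it depends on finitely many sites. If \(\mu\) is the law of a
field and \(K\) is a matrix with row sums \(1\), then \(\mu K\) is obtained by
applying \(K\) independently at every site. If \(K\) has negative entries, we
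read \(\mu K\) as a consistent family of signed finite-dimensional laws.

On any finite set, let \(R_\varepsilon\) be the stochastic matrix that replaces
its input by a uniform element with probability \(\varepsilon\), and otherwise
keeps it. For \(\varepsilon<1\) it is invertible. Its inverse has row sums \(1\)
and tends to the identity as \(\varepsilon\to0\).
\smallskip

Consider a procedure with finitely many steps. In each step, every site draws
from one of finitely many finitely supported distributions, selected by a
translation-invariant local rule. The result is a block factor: let \(\xi_v\)
contain one sample from each distribution for each step.

A \emph{program on \(c\) channels} is a procedure of this kind that stores only
\(c\) bits per site. Initially all bits equal \(-1\). Each step is an
\emph{update}: one channel is resampled, independently at all sites, with
probabilities in \([0,1]\) given by a translation-invariant local function of the
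current state.
\smallskip

We would like to mark a set of sites that is well separated and has bounded
gaps. Already on \(\Z\), no block factor does this, because no block factor is a
proper coloring \cite[Proposition~2]{HL}. The next lemma confines the failures to
a sparse set that is exactly i.i.d. The greedy selection in its proof is that of
Krieger's marker lemma \cite{Krieger}.

\begin{lemma}\label{mark}
For all integers \(L,K\ge1\), a program on three channels produces a set of
\emph{marks} in one channel and a set of \emph{erased sites} in another, such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item distinct marks are more than \(L\) apart;
\item every site that is not erased is within distance \(L\) of a mark;
\item the sites are erased independently, each with probability \(2^{-K}\);
\item the marks are placed in finitely many rounds, and marks of the same round
are more than \(5L\) apart.
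\end{enumerate}
\end{lemma}

\begin{proof}
Fill the third channel with independent fair bits \(\omega_v\). Let \(P\) be the
set of lexicographically positive vectors \(p\) with \(|p|\le5L\). Call
\(p\in P\) a \emph{period at \(v\)} if
\[
\omega_{v-q}=\omega_{v-q-p}\qquad\text{for all }q\in P.
\]
If \(p\) and \(p'\) are both periods at \(v\), then
\(\omega_{v-p}=\omega_{v-p-p'}=\omega_{v-p'}\). Call this common value the
\emph{prediction} at \(v\); if there is no period, predict \(1\). The site \(v\)
is \emph{surprising} if \(\omega_v\) differs from the prediction.

A prediction uses only lexicographically earlier bits. Hence, in any finite set
of sites, the last one is surprising with probability \(1/2\), independently of
which others are. By induction, the sites are surprising independently.

Whether \(v\) is surprising is determined by its \emph{pattern}
\((\omega_{v+u})_{|u|\le10L}\). Suppose that \(v\) and \(v-p\) have the same
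pattern, with \(p\in P\). Then \(p\) is a period at \(v\) and
\(\omega_v=\omega_{v-p}\), so \(v\) is not surprising. Therefore two surprising
sites with the same pattern are more than \(5L\) apart.

Run through the finitely many surprising patterns, one per round. In each round,
mark every site that has the current pattern and has no mark within distance
\(L\). Do all this \(K\) times, with fresh bits \(\omega\) each time, keeping the
old marks. The erased sites are those that were never surprising; one channel
keeps track of them. Properties (i)--(iv) follow.
\end{proof}

\section{Proof of Theorem~\ref{narrow}}\label{proofnarrow}
The hidden layers of a network form a block factor. Given them, the visible sites
are independent with strictly positive laws. Hence the visible layer is a
positive block factor. We prove the converse in four steps.

\step{Step 1: a program on \(n+3\) channels produces any positive block factor.}
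Let \(X\) be given by \eqref{pbf}. Choose \(\eta=2^{-K}\) so small that
\(gR_\eta^{-1}\) has positive entries, and let \(\widetilde X\) be the positive
block factor defined by this matrix. Run Lemma~\ref{mark} with this \(K\) and a
large \(L\).

For a mark \(z\), put \(Q_z=\{z\}^{+L}\). The \emph{cell} of \(z\) consists of
the sites of \(Q_z\) that lie in no \(Q_{z'}\) with \(z'\) a lexicographically
earlier mark. Call a site \(u\) \emph{stored} if, for some mark \(z\), the box
\(\{u\}^{+m}\) meets both \(Q_z\) and its complement. Assign \(u\) to the first
such mark. If \(u\) is not stored, then \(\xi_u\) affects at most one cell. Thus,
given the stored variables \(\xi_u\), the restrictions of \(\widetilde X\) to the
cells are independent.

Each mark is assigned \(O(L^{d-1})\) sites. The boxes \(z+\{0,\ldots,L\}^d\) are
disjoint and have \((L+1)^d\) sites. So, for large \(L\), we can sample the
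variables \(\xi_u\) assigned to \(z\) and write them in binary in this box, in
the channel that held \(\omega\). Next, sample \(\widetilde X\) on each cell from
its conditional law given the stored variables, and write it in \(n\) further
channels. In both operations, each mark samples a bounded number of bits, whose
positions and joint law can be read within bounded distance. Sampling these bits
one after another takes finitely many updates.

Finally, put independent uniform values at the erased sites. Every other site
lies in a cell. Given the marks and the erased set, the values off the erased set
have the law of \(\widetilde X\). By Lemma~\ref{mark}(iii), the output is
\(\widetilde X\) passed through \(R_\eta\), which has the law of \(X\).

\step{Step 2: reduce to gates and shifts.}
A \emph{gate} applies a stochastic matrix on \(\{-1,1\}^2\) to two given
channels, independently at every site. A \emph{shift} translates one channel by a
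unit vector. An update can be carried out by gates and shifts, using a test
channel and an output channel.

Indeed, run through the configurations of the window read by the update. For each
configuration, first set the test bit to \(1\). For each bit of the window, shift
its channel so that the bit arrives at the center, set the test bit to \(-1\) if
it disagrees with the configuration, and shift back. Then, where the test bit is
still \(1\), resample the output bit with the prescribed probability. Each site
matches exactly one configuration. At the end, copy the output channel into the
channel being updated.

Hence every positive block factor is produced by gates and shifts on \(n+5\)
channels.

\step{Step 3: positive gates are exact.}
We claim that every strictly positive stochastic matrix \(G\) on \(\{-1,1\}^2\)
is the transition matrix of a sigmoid network of width at most \(4\), with two
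inputs and two outputs. This is the argument of \cite{Smirnov}, applied to the
four rows of \(G\) at once.

A \emph{sharing} moves a fraction \(p\in(0,1)\) of the mass at one vector of
\(\{-1,1\}^k\) to another. For \(w>0\), there are three sigmoid layers of width
at most \(k+1\), depending continuously on \(p\), that perform a given sharing
with error at most \((3k+2)e^{-w}\) in total variation, for every input
\cite{SH}, \cite[\S\,2]{Smirnov}.

Use one layer to copy the input \(x\) and append the bit \(-1\), with weights and
bias of size \(w\). Enumerate \(\{-1,1\}^2=\{y_1,\ldots,y_4\}\). For each \(x\),
share from \((x,-1)\) to \((y_1,1),\ldots,(y_4,1)\) in turn, with parameters
\(p_{x,1},p_{x,2},p_{x,3},\sigma(w)\). Then copy the first two bits with weight
\(w\). Let \(\Phi_w(p)\) be the resulting transition matrix. It is continuous in
\(p\). As \(w\to\infty\), the maps \(\Phi_w\) converge uniformly to a
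homeomorphism \(\Phi\) from \((0,1)^{12}\) onto the strictly positive stochastic
matrices. Put \(p^*=\Phi^{-1}(G)\). For large \(w\), the map
\[
p\longmapsto p^*+p-\Phi^{-1}\bigl(\Phi_w(p)\bigr)
\]
sends a small closed cube centered at \(p^*\) into itself. Brouwer's theorem
gives a fixed point, and there \(\Phi_w(p)=G\).

\step{Step 4: cancel the errors.}
For \(0<\theta\le1\), let \(F_\theta\) flip each bit independently with
probability \((1-\theta)/2\). Then \(F_\theta F_{\theta'}=F_{\theta\theta'}\), and
\(F_\theta^{-1}\) tends to the identity as \(\theta\to1\). Copying bits with
weight \(w\) applies \(F_\theta\) with \(\theta=\tanh(w/2)\).

Let \(\mu\) be the law of the field in \eqref{pbf}. Choose \(\theta<1\) such that
\(gF_\theta^{-1}\) has positive entries. Then \(\mu F_\theta^{-1}\) is the law of
a positive block factor, so it is produced by gates and shifts
\(G_1,\ldots,G_J\). Let \(\nu_j\) be the law of all \(n+5\) channels after \(j\)
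operations. Working backwards, choose
\[
\theta=\theta_J<\theta_{J-1}<\cdots<\theta_0<1
\]
so that, whenever \(G_j\) is a gate, the \(4\times4\) matrix
\[
G_j'=F_{\theta_{j-1}}^{-1}\,G_j\,F_{\theta_j}
\]
is strictly positive. This is possible because \(G_jF_{\theta_j}\) is strictly
positive. (Inserting a matrix and its inverse on every wire is the device used in
holographic reductions \cite{Valiant}.)

We build a network whose law after stage \(j\) is \(\nu_jF_{\theta_j}\). The law
\(\nu_0F_{\theta_0}\) is that of a top layer. If \(G_j\) is a shift, use one
layer of radius \(1\) that performs the shift and applies
\(F_{\theta_j/\theta_{j-1}}\). If \(G_j\) is a gate, realize \(G'_j\) at every
site by Step~3. Meanwhile, copy the other \(n+3\) channels through the same
layers, with weights chosen so that their total noise is
\(F_{\theta_j/\theta_{j-1}}\). The width is at most \(n+7\). In the last layer,
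keep only the \(n\) channels that hold the result. Their law is
\(\mu F_\theta^{-1}F_\theta=\mu\). \qed

\section{Cutting}\label{cutting}
From now on, \(X\) is a stationary, strictly positive, finitely dependent Markov
field on \(\Z^2\), with law \(\mu\) and values in \(A=\{-1,1\}^n\). Expectations
refer to \(\mu\). Choose \(r\ge1\) that works both for finite dependence and for
the Markov property. Let \(\gamma>0\) be the least one-site conditional
probability. Then any pattern on \(k\) sites has conditional probability at least
\(\gamma^k\), given all other sites.

We use the following observation repeatedly. Let \(E\) be finite. Every pattern
on \(E^{+2r}\setminus E^{+r}\) has positive probability, and conditioning on it
does not change the law of \(X_E\). We call this \emph{pinning around \(E\)}.

Let \(Y\) be a random field on a subset of \(\Z^2\) containing \(\{v\}^{+r}\).
We say that \(Y\) is \emph{correct at \(v\)} if the conditional law of \(Y_v\),
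given all other values of \(Y\), is the same function of the values on
\(\{v\}^{+r}\setminus\{v\}\) as it is for \(X\).

\begin{lemma}\label{rigid}
If \(E\) is finite and \(Y\) is correct at every site of \(E^{+r}\), then \(Y_E\)
has the law of \(X_E\).
\end{lemma}

\begin{proof}
Condition on the values of \(Y\) outside \(E^{+r}\). The one-site conditional
laws are positive, and they fix the ratio of the probabilities of any two
patterns on \(E^{+r}\) that differ at one site. So they determine the conditional
law on \(E^{+r}\), which is therefore that of \(X\) pinned around \(E\). Its
marginal on \(E\) is the law of \(X_E\), whatever the pinned pattern is.
\end{proof}

Put \(t=3r\), and define two half-planes narrowed to a common corridor:
\begin{align*}
\Omega_-&=\{v: v_1<-2r\}\cup\{v: v_1<0,\ |v_2|\le t\},\\
\Omega_+&=\{v: v_1\ge2r\}\cup\{v: v_1\ge0,\ |v_2|\le t\}.
\end{align*}
Let \(\mathcal F_\pm\) be the space of local functions of \(X\) on
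\(\Omega_\pm\). For an integer \(\ell>2r\), a prime denotes translation by
\((\ell,0)\). The \emph{block} between \(\Omega_-\) and \(\Omega_+'\) is
\[
B=\{0,\ldots,\ell-1\}\times\{-t,\ldots,t\}.
\]
Note that \(B\cup\Omega_+'\subset\Omega_+\) and
\(\Omega_-\cup B\subset\Omega_-'\). For \(w\in A^B\), put
\[
I_w=\frac{\one\{X_B=w\}}{\mu(w)},\qquad\text{where }\mu(w)=\PP(X_B=w).
\]
With \(\kappa=\gamma^{r(2t+1)}\), we have
\begin{equation}\label{lower}
\E[fI_w]\ge\kappa\,\E f
\qquad\text{for every }f\ge0\text{ in }\mathcal F_-\text{ or in }\mathcal F_+'.
\end{equation}
To see this, let \(\bar w\) be \(w\) without the \(r\) columns at the end facing
\(f\). The event that \(\bar w\) occurs is independent of \(f\), and prescribing
the missing columns costs a factor at least \(\kappa\). So
\(\E[f\one\{X_B=w\}]\ge\kappa\,\mu(\bar w)\,\E f\ge\kappa\,\mu(w)\,\E f\).

The next lemma makes the two sides of a long block independent, given the block
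and one more finite variable. Its first step is the finite-rank factorization
familiar from the theory of hidden Markov chains \cite{Heller}.

\begin{lemma}\label{cut}
Let \(\delta>0\). For all large \(\ell\), there are a finite set \(\mathcal S\)
and functions \(\lambda_{w,s}\in\mathcal F_+\), \(\rho_{w,s}\in\mathcal F_-'\),
for \(w\in A^B\) and \(s\in\mathcal S\), such that
\[
\|\lambda_{w,s}-I_w\|_\infty\le\delta,\qquad
\|\rho_{w,s}-I_w\|_\infty\le\delta,
\]
and, for all \(f\in\mathcal F_-\) and \(g\in\mathcal F_+'\),
\begin{equation}\label{cuteq}
\E[fI_wg]=\frac1{|\mathcal S|}\sum_{s\in\mathcal S}
\E[f\lambda_{w,s}]\;\E[\rho_{w,s}\,g].
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the pairing \(\E[fg]\) on \(\mathcal F_-\times\mathcal F_+\) has
finite rank.}
Restrict the pairing to functions of a finite set
\(E\subset\Omega_-\cup\Omega_+\), and pin around \(E\). The slice
\(E^{+r}\cap\{0\le v_1<r\}\) lies in \(\{|v_2|\le t+r\}\). By the Markov
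property, the parts of \(E^{+r}\) on its two sides are independent given the
slice. Thus \(\E[fg]\) is a sum of at most \(|A|^{r(2t+2r+1)}\) products of a
linear form in \(f\) and a linear form in \(g\). This bound does not depend on
\(E\). Choosing dual bases modulo the null spaces of the pairing, we obtain
\(f_1,\ldots,f_D\in\mathcal F_-\) and \(g_1,\ldots,g_D\in\mathcal F_+\) with
\begin{equation}\label{rank}
\E[fg]=\sum_{i=1}^D\E[fg_i]\,\E[f_ig],
\qquad f\in\mathcal F_-,\quad g\in\mathcal F_+.
\end{equation}
These functions do not depend on \(\ell\).

\step{Step 2: a long block almost separates them.}
Put
\[
C_w(i,k)=\operatorname{Cov}(f_i,g_k'\mid X_B=w).
\]
Let \(E\) be the union of \(B\) and the sites on which \(f_i\) and \(g_k'\)
depend. Pin around \(E\) and condition on \(X_B=w\). The pinning does not change
\(C_w(i,k)\). In the range \(r\le v_1<\ell-r\), the set \(E^{+r}\setminus B\)
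consists of two strips of height \(r\). Take consecutive slices of \(r\) columns
in this range. Each has \(2r^2\) free sites and separates the free sites on its
left from those on its right. So the slices form a Markov chain with transition
probabilities at least \(\gamma^{2r^2}\), and all dependence between \(f_i\) and
\(g_k'\) passes through this chain. Two copies of the chain can be coupled to
meet with probability at least \(\gamma^{2r^2}\) at each step. Hence
\(C_w(i,k)\to0\) as \(\ell\to\infty\), uniformly in \(w\).

\step{Step 3: absorb the remainder.}
Let \(f\in\mathcal F_-\) and \(g\in\mathcal F'_+\). Applying \eqref{rank} at the
two ends of the block gives
\begin{gather*}
\E[fI_wg]=\sum_{i,k}\E[fg_i]\,\E[f_iI_wg_k']\,\E[f_k'g],\\
\E[fI_w]=\sum_i\E[fg_i]\,\E[f_iI_w],\qquad
\E[I_wg]=\sum_k\E[I_wg_k']\,\E[f_k'g].
\end{gather*}
Therefore, with \(\varphi_{w,i}=\sum_kC_w(i,k)f_k'\),
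\[
\E[fI_wg]=\E[fI_w]\,\E[I_wg]+\sum_i\E[fg_i]\,\E[\varphi_{w,i}\,g].
\]
Fix \(c>0\) with \(c\|g_i\|_\infty\le\delta\) for all \(i\). Let
\(\mathcal S=\{1,\ldots,D\}\times\{+,-\}\), and set
\[
\lambda_{w,(i,\pm)}=I_w\pm c\,g_i,\qquad
\rho_{w,(i,\pm)}=I_w\pm\frac Dc\,\varphi_{w,i}.
\]
Averaging over the sign removes the cross terms, which gives \eqref{cuteq}. By
Step~2, \((D/c)\|\varphi_{w,i}\|_\infty\le\delta\) for all large \(\ell\).
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{proofmain}
Finite dependence is necessary, as noted in \S\,\ref{intro}. For the converse, by
Theorem~\ref{narrow}, it suffices to show that the field \(X\) of
\S\,\ref{cutting} is a positive block factor.

Apply Lemma~\ref{cut} with \(\delta=\kappa/10\), and apply it again with the
coordinates exchanged, using the same \(\ell\). We describe horizontal blocks;
vertical ones are treated in the same way. Choose an integer \(H\ge t\) such that
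all the functions \(\lambda_{w,s}\) and \(\rho_{w,s}\), for both directions,
depend only on sites within distance \(H\) of the axis of their corridor. Put
\[
a=H+2r+1,\qquad b=2a+\ell,\qquad L=1600\,b.
\]
Run Lemma~\ref{mark} with this \(L\). The erasure probability \(\eta=2^{-K}\)
will be chosen last.

\step{Step 1: draw a grid.}
When a mark \(z\) is placed, give it a square \(Q_z=\{z\}^{+k}\) with
\(L\le k\le2L\). Take the least \(k\) such that the line through each side of
\(Q_z\) is at distance at least \(b\) from the lines through the parallel sides
of all earlier squares with centers within \(5L\) of \(z\). There are at most
\(100\) such squares, and each excludes at most \(8\cdot2b\) values of \(k\), so
a choice exists. By Lemma~\ref{mark}(iv), choices made in the same round do not
interact. (Marker regions are put in general position in a similar way in
\cite{GJ}.)

Squares with centers more than \(5L\) apart are more than \(L\) apart. It follows
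that distinct parallel sides are at distance at least \(b\), and that two
perpendicular sides either meet or are at distance at least \(b\).

Let \(\Gamma\) be the union of the boundaries of the squares. View it as a graph
whose vertices are the corners and the crossings. Its edges are segments of
length between \(b\) and \(4L\), and edges with no common vertex are at distance
at least \(b\). In Steps 2--5 we condition on the squares and the erased set.

On a horizontal edge \(e\), place a translate \(B_e\subset e^{+t}\) of \(B\),
whose first column is at distance \(a\) from the left endpoint. Its last column
is at distance more than \(a\) from the right endpoint. The set
\(e^{+t}\setminus B_e\) has two parts, one at each endpoint. The \emph{star}
\(S_j\) of a vertex \(j\) is the union of the parts at \(j\). Since \(a>t\) and
\(b>2t\), the blocks and the stars partition \(\Gamma^{+t}\).

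\step{Step 2: sample the blocks, then the stars.}
Give the edges independent labels \(h_e=(w,s)\), with law
\[
p(w,s)=\frac{\mu(w)}{|\mathcal S|}\;\E\lambda_{w,s}\;\E\rho_{w,s}.
\]
These numbers are positive, because both expectations are at least \(1-\delta\).
They sum to \(1\), by \eqref{cuteq} with \(f=g=1\). Let \(j\) and \(k\) be the
left and right endpoints of \(e\). Translate the functions of Lemma~\ref{cut}
together with the block, and put
\[
\chi_{e,j}=\frac{\lambda_{w,s}}{\E\lambda_{w,s}},\qquad
\chi_{e,k}=\frac{\rho_{w,s}}{\E\rho_{w,s}}.
\]
Seen from \(j\), the sites on which \(\chi_{e,j}\) depends lie at distance at
least \(a\) in the direction of \(e\), and within distance \(H\) of the line
through \(e\). The same holds at \(k\). By the choice of \(a\), this has three
consequences:
\begin{enumerate}[label=(\alph*)]
\item the functions \(\chi_{e,j}\) at one vertex \(j\) depend on sets that are
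more than \(r\) apart;
\item the star \(S_j\), the other blocks at \(j\), and the sites used by the
functions \(\chi_{e',j}\) with \(e'\ne e\) lie in the translate of \(\Omega_-\)
attached to \(B_e\); at \(k\), the same holds with \(\Omega_+'\);
\item the functions \(\chi_{e',j}\) and \(\chi_{e',k}\) with \(e'\neq e\) use no
site of \(e^{+t}\).
\end{enumerate}

Given the labels, define
\[
q_j(x)=\E\Bigl[\one\{X_{S_j}=x\}\prod_{e\ni j}\chi_{e,j}\Bigr],
\qquad x\in A^{S_j}.
\]
By (a) and finite dependence, \(\sum_xq_j(x)=1\). We check that \(q_j(x)>0\). Up
to a positive factor, \(\chi_{e,j}\) equals \(I_e+\zeta_e\), where \(I_e\) is the
function \(I_w\) of the block \(B_e\) and \(\|\zeta_e\|_\infty\le\delta\). Expand
the product. The leading term is
\[
T=\E\Bigl[\one\{X_{S_j}=x\}\prod_{e\ni j}I_e\Bigr]>0.
\]
By (b) and repeated use of \eqref{lower}, a term with \(i\) factors \(\zeta_e\)
has absolute value at most \((\delta/\kappa)^iT\). At most four edges meet at
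\(j\), so the sum is at least \((2-1.1^4)T>0\).

Define a field \(Y\) on \(\Gamma^{+t}\) as follows. On \(B_e\), it equals the
pattern \(w\) in the label \(h_e\). Given the labels, its restrictions to the
stars are independent, with laws \(q_j\).

\step{Step 3: \(Y\) has the law of \(X\) on \(\Gamma^{+r}\).}
Let \(v\in\Gamma^{+2r}\). Choose an edge \(e\), with endpoints \(j\) and \(k\) as
above, such that \(v\in e^{+2r}\). Put \(E=S_j\cup B_e\cup S_k\). Then
\(\{v\}^{+r}\subset e^{+t}\subset E\).

Condition on all labels other than \(h_e\), and on all stars other than \(S_j\)
and \(S_k\). This fixes \(Y\) outside \(E\). For a pattern \(x=(x_j,w,x_k)\) on
\(E\), put
\[
f=\one\{X_{S_j}=x_j\}\prod_{e'\ni j,\ e'\ne e}\chi_{e',j},
\qquad
g=\one\{X_{S_k}=x_k\}\prod_{e'\ni k,\ e'\ne e}\chi_{e',k}.
\]
By (b), we may apply \eqref{cuteq}. The conditional probability that \(Y_E=x\) is
\[
\sum_sp(w,s)\,
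\frac{\E[f\lambda_{w,s}]}{\E\lambda_{w,s}}\,
\frac{\E[\rho_{w,s}\,g]}{\E\rho_{w,s}}
=\mu(w)\,\E[fI_wg]
=\E\bigl[\one\{X_E=x\}\,\Psi\bigr],
\]
where \(\Psi\) is the product of the functions \(\chi\) occurring in \(f\) and
\(g\). By (c), \(\Psi\) does not depend on \(X_v\). Let \(\gamma_v(x)\) be the
conditional probability that \(X_v=x_v\), given that \(X\) agrees with \(x\) on
\(\{v\}^{+r}\setminus\{v\}\). The Markov property gives
\[
\E\bigl[\one\{X_E=x\}\,\Psi\bigr]
=\gamma_v(x)\;\E\bigl[\one\{X=x\text{ on }E\setminus\{v\}\}\,\Psi\bigr].
\]
The last expectation does not depend on \(x_v\). Hence \(Y\) is correct at \(v\).
Lemma~\ref{rigid} now applies to every finite subset of \(\Gamma^{+r}\).

\step{Step 4: fill the faces.}
Keep \(Y\) only on \(\Gamma^{+r}\). Divide
\(\bigl(\bigcup_zQ_z\bigr)\setminus\Gamma^{+r}\) into connected components, where
two sites are adjacent if they are within distance \(r\). Call these components
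\emph{faces}. A site of \(Q_z\setminus\Gamma^{+r}\) has its whole
\(r\)-neighborhood in \(Q_z\). So every face \(C\) lies in a single square, and
\(C^{+r}\setminus C\subset\Gamma^{+r}\).

Sample the faces independently, each from the conditional law of \(X\) given the
values on \(C^{+r}\setminus C\). By Step~3 and the Markov property, we obtain a
field with the law of \(X\) on
\[
\mathcal U=\Gamma^{+r}\cup\bigcup_zQ_z.
\]
By Lemma~\ref{mark}(ii), every site outside \(\mathcal U\) is erased.

\step{Step 5: make room for noise.}
We modify the procedure so that it samples \(\mu R_\varepsilon^{-1}\) on
\(\mathcal U\), for any sufficiently small \(\varepsilon>0\).

The procedure is a directed network whose nodes are the labels, the stars and the
faces, in this order. A node reads the values \(y_1,\ldots,y_k\) of its parents
and draws its value \(y\) from a strictly positive law
\(P(y_1,\ldots,y_k;y)\). The \emph{output sites} of a node are
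\(B_e\cap\Gamma^{+r}\), \(S_j\cap\Gamma^{+r}\), or the face itself. The value
\(y\) gives a symbol \(y(v)\) at each output site \(v\), and every pattern on the
output sites arises in this way. Up to translation, a node and its neighbors have
only finitely many possible forms, and we may take a list of these forms that
does not depend on \(\eta\).

Assign a noise level \(\delta_1\) to the labels and \(\delta_2\) to the stars;
faces have no children. In the new procedure, a node of noise level \(\delta_*\)
receives messages \(m_1,\ldots,m_k\) from parents of noise levels
\(\delta_{(1)},\ldots,\delta_{(k)}\). It draws a pattern \(x\) on its output
sites, together with a message \(m'_c\) for each child \(c\), with probability
\begin{equation}\label{new}
\sum_{y_1,\ldots,y_k,\,y}\;
\prod_{i=1}^kR_{\delta_{(i)}}^{-1}(m_i,y_i)\;
P(y_1,\ldots,y_k;y)\;
\prod_vR_\varepsilon^{-1}\bigl(y(v),x_v\bigr)\;
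\prod_cR_{\delta_*}(y,m'_c).
\end{equation}
These numbers sum to \(1\) over \(x\) and the \(m'_c\). They are strictly
positive when \(\delta_*>0\) and \(\varepsilon=\delta_{(i)}=0\). By continuity,
they remain so when \(\varepsilon\) and the \(\delta_{(i)}\) are small enough in
terms of \(\delta_*\). Choose \(\delta_2\) small enough for the faces. Then
choose \(\delta_1\le\delta_2\) small enough for the stars, and finally
\(\varepsilon_0\le\delta_1\) small enough for the labels. For
\(\varepsilon\le\varepsilon_0\), formula \eqref{new} defines a probability law at
every node.

Take finitely many nodes together with all their ancestors, multiply the
expressions \eqref{new}, and sum over the messages. A message that is not read
contributes the factor \(1\). A message that is read contributes a matrix
\(R_{\delta_*}\) followed by its inverse. What remains is the original procedure,
followed by \(R_\varepsilon^{-1}\) at each output site. So the new output has law
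\(\mu R_\varepsilon^{-1}\) on \(\mathcal U\).

\step{Step 6: erase.}
Choose \(\eta=2^{-K}\) so small that
\(\varepsilon=1-(1-\eta)^2\le\varepsilon_0\). Then \(R_\varepsilon=R_\eta^2\).
Run Step~5, and put independent uniform symbols at the erased sites. This defines
a field \(Z\) on all of \(\Z^2\). Every choice was made by a
translation-invariant local rule, from a finite list of distributions; the draw
of a node may be made by the lexicographically first site of its block, star or
face. Hence \(Z\) is a block factor.

Given the squares and the erased set, \(Z\) has law \(\mu R_\varepsilon^{-1}\)
off the erased set. By Lemma~\ref{mark}(iii), the law of \(Z\) is
\[
\mu R_\varepsilon^{-1}R_\eta=\mu R_\eta^{-1}.
\]
Passing \(Z\) through the strictly positive matrix \(R_\eta\) gives \(\mu\). Thus
\(X\) is a positive block factor, and Theorem~\ref{narrow} completes the proof.
\qed

\end{document}
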